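\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Near-optimality of an additive Vanka-type smoother among stable local smoothers for finite element matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider symmetric positive definite matrices assembled from positive semidefinite element matrices of diameter at most $w$ in $d$ dimensions. We compare the additive Vanka smoother, with natural weights, an explicit damping and cubic patches of side $k$, with an arbitrary smoother, linear or not, that reads the residual only within distance $r$ and never increases the energy of the error. For every error, one Vanka sweep leaves no more energy than the other smoother, up to the fraction $\varepsilon=36d(r+w)/(k+w)$ of the initial energy. If the other smoother has two-grid contraction number $\rho<1$ for some Galerkin coarse space, then the Vanka two-grid convergence factor is at most $\rho^2+\varepsilon$. It is also at most $1-2^{-d-2}(1-\rho)^2$ once $k\ge 4r+3w$. These bounds do not depend on the differential operator, its coefficients, the polynomial degree or the mesh. In the two-grid bounds, neither the order of $\varepsilon$ nor, in two dimensions, the exponent of $1-\rho$ can be improved. The element structure is needed: there are positive definite block stencils in two dimensions whose inverse is again a stencil, but for which Vanka relaxation with any fixed patch size is arbitrarily slow. We also prove versions of the first comparison for nonsymmetric and indefinite systems, with inf-sup stable or least-squares patch problems. The comparison concerns the distance over which a smoother acts, not its arithmetic cost.
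\end{abstract}

\section{Introduction}

Consider a symmetric positive definite linear system
\begin{equation}\label{eq:system}
Au^*=b,\qquad A=\sum_e A_e,
\end{equation}
in which every $A_e$ is positive semidefinite and couples only unknowns that lie close together. The standard finite difference Laplacian has this form, with one term for each edge of the grid. So do conforming finite element discretizations, of any degree, of diffusion, linear elasticity, and the definite curl-curl and grad-div problems.

Multigrid methods for \eqref{eq:system} usually rely on a \emph{local} smoother, that is, one that computes the correction of an unknown from nearby residuals. Examples are Jacobi, multicolor Gauss--Seidel and polynomial smoothers, hybrid smoothers \cite{Hip}, sparse approximate inverses \cite{HLW,TW}, and smoothers obtained by optimization or training \cite{HLX,Saye}. When the simple choices fail, it is common to turn to Vanka-type relaxation \cite{Vanka}, which solves small problems on overlapping patches. Smoothers of this kind are robust for nearly incompressible materials \cite{Sch}, for problems in $H(\mathrm{div})$ and $H(\mathrm{curl})$ \cite{AFW}, and for high polynomial degrees \cite{Pav}. Additive variants for saddle-point systems are analyzed in \cite{SZ}, and local Fourier analysis (LFA) for them is developed in \cite{FHM,PRG}.

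Greif and He \cite{GH} set out to explain the efficiency of additive Vanka relaxation. For the Poisson equation in one dimension (1D) and two dimensions (2D) they computed its smoothing factors in closed form. They also found that the Vanka operator is an explicit stencil, closely related to a finite element mass matrix. This places Vanka relaxation inside the much larger class of stencil smoothers, where it need not be the best. He, Liu and Wang \cite{HLW} gave a nine-point stencil with smoothing factor $0.160$, against $0.280$ for the nine-point Vanka stencil. How large can this advantage become? In particular, is there a problem for which some local smoother is robust, but Vanka relaxation on patches of comparable size is not?

The theory of subspace corrections \cite{Xu} answers this question when the other smoother is itself built from solves on local subspaces. Two-grid identities \cite{FVZ} describe the rate of a given smoother, and LFA treats one stencil at a time. We know of no comparison with all local smoothers. The usual tool for localization, a partition of unity applied to the unknowns, does not give one, because its stability in the energy norm depends on the operator and on the basis.

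In this work we show that for matrices of the form \eqref{eq:system} there is no such problem. Let the elements have diameter at most $w$, and let $S$ be any smoother of range $r$ that does not increase the energy norm $\|\cdot\|$. We prove that the damped additive Vanka smoother $S_V$ on cubes of side $k$ satisfies
\begin{equation}\label{eq:intro}
\|S_Vu\|^2\le\|S(u)\|^2+36\,d\,\frac{r+w}{k+w}\,\|u\|^2\qquad\text{for every error }u .
\end{equation}
The smoother $S$ may be nonlinear, and it may be chosen with knowledge of $A$ and $u$. A second inequality transfers two-grid robustness from $S$ to $S_V$ as soon as $k>2r+w$.

These inequalities can be used in both directions. If some local linear smoother has the classical approximation property, then the Vanka two-grid factor is $O(1/k)$, with no Fourier analysis needed. Conversely, an obstruction to Vanka relaxation is an obstruction to all stable local smoothers. For example, on a fixed pair of grids, the kernel splitting used as a sufficient condition in \cite{LWXZ,Sch} is necessary for any such smoother to be robust in a penalty parameter.

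One might expect \eqref{eq:intro} to follow from sparsity alone. It does on the line, but we show that it does not in 2D. The element structure has long been used to construct coarse spaces; see \cite{AMGe} and, for recent work with overlapping smoothers, \cite{KSA}. Here it allows us to cut off element contributions rather than unknowns. We then average over translates of a cube, a device that also underlies the finite range decompositions of \cite{BGM}. Our counterexamples adapt the quaternionic constructions of Ojanguren and Sridharan \cite{OS} and Parimala \cite{Par}.

Section \ref{sec:smoother} defines the Vanka smoother and the class of local smoothers. Section \ref{sec:analysis} proves the comparison theorems and extends the first of them to nonsymmetric and indefinite systems. Section \ref{sec:examples} derives lower bounds for local smoothers and examines the sharpness of the analysis. Section \ref{sec:conclusion} contains concluding remarks.

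\section{Vanka-type smoother and local smoothers}\label{sec:smoother}

Each unknown $j\in\{1,\dots,n\}$ has a position $x_j\in\R^d$. The positions are arbitrary and need not be distinct. Distances are measured in the maximum norm, and $w,k\ge1$ and $r\ge0$ are integers. We also allow periodic problems, in which $\R^d$ and $\Z^d$ are taken modulo an integer $p\ge k+w$. We write $|\cdot|$ for the Euclidean norm, $(u,v)_A=v^TAu$, and $\|u\|^2=(u,u)_A$.

\begin{definition}\label{def:assembled}
A matrix $A$ is \emph{assembled with width $w$} if it is a finite sum $A=\sum_eG_e^TG_e$, and each \emph{element} $e$ has a center $x_e$ such that column $j$ of $G_e$ vanishes whenever $\dist(x_j,x_e)>w/2$.
\end{definition}

In \eqref{eq:system} one may take $G_e=A_e^{1/2}$. Unless stated otherwise, $A$ is positive definite and assembled with width $w$. Stacking the $G_e$ gives an injective matrix $G$ with $A=G^TG$. For a stacked vector $\tau=(\tau_e)$ and a set $C$, let $1_C\tau$ be the vector obtained by setting $\tau_e=0$ for $x_e\notin C$, and put $|\tau|_C=|1_C\tau|$.

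For $y\in\Z^d$, the patch with index $y$ consists of the unknowns in the cube $Q_y=y+[0,k)^d$. Let $V_y$ be the restriction to these unknowns, let $\V_y$ be the space of vectors supported on them, and put $A_y=V_yAV_y^T$. Every unknown belongs to $k^d$ patches, so the Vanka operator with natural weights is
\[
M_V=k^{-d}\sum_yV_y^TA_y^{-1}V_y ,
\]
where empty patches contribute zero. On a uniform grid, $k=2$ gives the element-wise patch of \cite{GH}. We always use the damping $\omega=(k/(k+w))^d$. The error operator is then
\begin{equation}\label{eq:SV}
S_V=I-\omega M_VA=I-(k+w)^{-d}\sum_yP_y,
\end{equation}
where $P_y=V_y^TA_y^{-1}V_yA$ is the $A$-orthogonal projection onto $\V_y$.

This damping gives $S_V$ a variational meaning. Let $Q_y^+=y+[-w/2,k+w/2)^d$. For $v\in\V_y$, the vector $Gv$ vanishes outside $Q_y^+$, and therefore
\[
\min_{v\in\V_y}|G(u-v)|^2_{Q_y^+}=|Gu|^2_{Q_y^+}-\|P_yu\|^2 .
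\]
Every point lies in exactly $(k+w)^d$ of the cubes $Q_y^+$. Summing over $y$, we obtain
\begin{equation}\label{eq:variational}
(S_Vu,u)_A=(k+w)^{-d}\sum_y\min_{v\in\V_y}|G(u-v)|^2_{Q_y^+}.
\end{equation}
By \eqref{eq:SV} and \eqref{eq:variational}, $S_V$ is $A$-self-adjoint with spectrum in $[0,1]$. In particular, $\|S_Vu\|^2\le(S_Vu,u)_A$.

We now describe the competitors. A smoother adds a correction $N(f)$ to the current approximation, where $f$ is the residual. It thus maps the error $u$ to
\[
S(u)=u-N(Au).
\]

\begin{definition}\label{def:local}
A map $N:\R^n\to\R^n$, and the associated smoother $S$, have \emph{range $r$} if $N(f)_j$ depends only on the entries $f_l$ with $\dist(x_l,x_j)\le r$. They are \emph{$\Gamma$-stable} if $\|N(Au)\|\le\Gamma\|u\|$ for all $u$.
\end{definition}

No linearity, continuity or translation invariance is assumed. A smoother with $\|S(u)\|\le\|u\|$ for all $u$ is $2$-stable. A sequence of $m$ steps of range $r$ has range $m(r+w)-w$. The Vanka smoother itself has range $k$ and is $1$-stable. Line relaxation and incomplete factorizations do not, in general, have bounded range.

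\begin{remark}
The unit of length is at our disposal. If it is the meshsize, the patches overlap maximally. If it is the larger of the range and the element diameter, then $r=w=1$. Theorem \ref{thm:small} below then applies with $k=4$, so that each unknown lies in only $4^d$ patches.
\end{remark}

\section{Comparison analysis}\label{sec:analysis}

Let $\V_H$ be any proper subspace of $\R^n$, possibly $\{0\}$, and let $P_H$ be the $A$-orthogonal projection onto it. The Galerkin coarse-grid correction has error operator $I-P_H$.

\begin{definition}\label{def:rho}
With $u$ ranging over the vectors with $P_Hu=0$ and $\|u\|=1$, we set
\[
\rho_S=\sup_u\|S(u)\|,\qquad \rho_V=\max_u\,(S_Vu,u)_A .
\]
\end{definition}

Thus $\rho_S$ is the contraction number of coarse-grid correction followed by one step of $S$. Linear pre-smoothers are covered by taking adjoints, which changes neither $r$ nor $\Gamma$. The number $\rho_V$ is the spectral radius of $S_V(I-P_H)$, which is the two-grid convergence factor for one Vanka sweep. It also controls the norm:
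\begin{equation}\label{eq:norm}
\|(I-P_H)S_V\|^2=\|S_V(I-P_H)\|^2\le\rho_V .
\end{equation}
Throughout, we write
\[
\eta=4d\,\frac{r+w}{k+w}.
\]
Table \ref{tab:summary} collects the two-grid bounds that are proved below.

\begin{table}[H]
\caption{Bounds on $\rho_V$, given a $\Gamma$-stable smoother of range $r$ with $\rho_S\le1$.}\label{tab:summary}
\medskip\centering
\begin{tabular}{lll}
\hline
Further assumptions & Upper bound & Theorem\\ \hline
none & $\rho_S^2+(1+\Gamma)^2\eta$ & \ref{thm:large}\\
$k\ge4r+3w$ & $1-2^{-d}\Gamma^{-2}(1-\rho_S)^2$ & \ref{thm:small}\\
symmetric, approximation property \eqref{eq:approx} & $175\sqrt\kappa\,\eta$ & \ref{thm:speed}\\
nonperiodic 1D, linear, $\|S\|\le1$, $k\ge4r+3w$ & $1-\frac12(1-\rho_S^2)$ & \ref{thm:1d}\\ \hline
\end{tabular}
\end{table}

The proofs use the nested cubes
\[
C_m=C_m(y)=y+\big[\,m(r+w)-w/2,\ k-m(r+w)+w/2\,\big)^d,\qquad m=0,1,2,3,
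\]
some of which may be empty. Note that $C_0=Q_y^+$. These cubes have three elementary properties.
\begin{itemize}
\item[(C1)] Each point lies in $C_m(y)$ for exactly $\big(k+w-2m(r+w)\big)_+^d$ values of $y$.
\item[(C2)] A point within distance $r+w$ of a point of $C_{m+1}$ lies in $C_m$.
\item[(C3)] A point within distance $r+w/2$ of a point of $C_1$ lies in $Q_y$.
\end{itemize}

\subsection{Large patches}

The idea is to let the competing smoother produce a trial vector for each patch problem in \eqref{eq:variational}. We feed it only the contributions of the elements in $C_1$. Locality keeps its output inside the patch, and locality and stability together control the output near the cut.

\begin{lemma}\label{lem:cut}
Let $\Phi$ map stacked vectors to $\R^n$. Suppose that $\Phi(\tau)_j$ depends only on the $\tau_e$ with $\dist(x_e,x_j)\le r+w/2$, and that $\|\Phi(\tau)\|\le\Gamma|\tau|$ for all $\tau$. Then for every $u$ and $\tau$ there are $v_y\in\V_y$ such that
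\[
(k+w)^{-d}\sum_y|G(u-v_y)|^2_{Q_y^+}\le\|u-\Phi(\tau)\|^2+\eta\,\big(\|u\|+\Gamma|\tau|\big)^2 .
\]
\end{lemma}

\begin{proof}
Put $v_y=\Phi(1_{C_1}\tau)$. If $x_j\notin Q_y$, then by (C3) the vector $1_{C_1}\tau$ vanishes on all elements on which the $j$th entry of $\Phi$ depends. Hence $(v_y)_j=\Phi(0)_j=0$, and $v_y\in\V_y$.

The block $G_e\Phi(\cdot)$ depends only on elements whose centers are within distance $r+w$ of $x_e$. By (C2), all these centers lie in $C_1$ if $x_e\in C_2$, and none lies in $C_3$ if $x_e\notin C_2$. Consequently,
\[
G_ev_y=\begin{cases}G_e\Phi(\tau),&x_e\in C_2,\\ G_e\Phi(1_{C_1\setminus C_3}\tau),&x_e\notin C_2.\end{cases}
\]
The second case gives $|Gv_y|_{C_0\setminus C_2}\le\Gamma|\tau|_{C_1\setminus C_3}$. It follows that
\begin{equation}\label{eq:onepatch}
|G(u-v_y)|^2_{C_0}\le|G(u-\Phi(\tau))|^2_{C_2}+\big(|Gu|_{C_0\setminus C_2}+\Gamma|\tau|_{C_1\setminus C_3}\big)^2 .
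\end{equation}
By (C1), a point lies in $C_2(y)$ for at most $(k+w)^d$ values of $y$. For $m=0,1$, it lies in $C_m(y)\setminus C_{m+2}(y)$ for at most $4d(r+w)(k+w)^{d-1}=\eta(k+w)^d$ values. We sum \eqref{eq:onepatch} over $y$ and apply Minkowski's inequality to the last term.
\end{proof}

Next, we state the main comparison.

\begin{theorem}\label{thm:large}
Let $A$ be positive definite and assembled with width $w$, and let $S$ be a $\Gamma$-stable smoother of range $r$. Then, for every $k$ and every $u$,
\begin{equation}\label{eq:large}
\|S_Vu\|^2\le(S_Vu,u)_A\le\|S(u)\|^2+(1+\Gamma)^2\eta\,\|u\|^2 .
\end{equation}
In particular, $\rho_V\le\rho_S^2+(1+\Gamma)^2\eta$ for every coarse space.
\end{theorem}

\begin{proof}
Let $\Phi(\tau)=N(G^T\tau)$. The entry $(G^T\tau)_l$ involves only elements with $\dist(x_e,x_l)\le w/2$, so $\Phi$ has the locality required in Lemma \ref{lem:cut}. Write $G^T\tau=Az$. Then $Gz$ is the Euclidean projection of $\tau$ onto the range of $G$, and so $\|\Phi(\tau)\|\le\Gamma\|z\|\le\Gamma|\tau|$. Lemma \ref{lem:cut} with $\tau=Gu'$, together with \eqref{eq:variational}, gives
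\begin{equation}\label{eq:twovectors}
(S_Vu,u)_A\le\|u-N(Au')\|^2+\eta\,\big(\|u\|+\Gamma\|u'\|\big)^2\qquad\text{for all }u,u' .
\end{equation}
Now take $u'=u$.
\end{proof}

For $\Gamma=2$ we obtain \eqref{eq:intro}. Since \eqref{eq:large} holds for each $u$ separately, it also covers methods that use global information, or random choices, to select one of many $\Gamma$-stable smoothers of range $r$. Some stability assumption is unavoidable: if $Au$ has no zero entry, a suitable diagonal matrix maps $Au$ to $u$.

\subsection{Small patches}

Theorem \ref{thm:large} is informative only when $k$ is a large multiple of $r+w$. The next result applies as soon as a patch contains everything that the competitor reads in order to update one element.

\begin{theorem}\label{thm:small}
Under the assumptions of Theorem \ref{thm:large}, let $k>2r+w$. Then, for every $u$,
\begin{equation}\label{eq:small}
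\|u\|^2-(S_Vu,u)_A\ge\frac1{\Gamma^2}\Big(\frac{k-2r-w}{k+w}\Big)^d\,\|u-S(u)\|^2 .
\end{equation}
In particular, for every coarse space with $\rho_S\le1$,
\begin{equation}\label{eq:smallrho}
1-\rho_V\ge\frac1{\Gamma^2}\Big(\frac{k-2r-w}{k+w}\Big)^d(1-\rho_S)^2 .
\end{equation}
\end{theorem}

\begin{proof}
The residuals $Au$ and $AP_yu$ agree on $Q_y$. If $x_e\in C_1$, then by (C3) the block $G_eN(f)$ depends only on the entries of $f$ in $Q_y$. Hence
\[
|GN(Au)|_{C_1}=|GN(AP_yu)|_{C_1}\le\Gamma\|P_yu\| .
\]
Squaring, summing over $y$ and using (C1), we find
\[
(k-2r-w)^d\,\|N(Au)\|^2\le\Gamma^2\sum_y\|P_yu\|^2 .
\]
By \eqref{eq:SV} this is \eqref{eq:small}. If $P_Hu=0$, then $\|u-S(u)\|\ge(1-\rho_S)\|u\|$, which gives \eqref{eq:smallrho}.
\end{proof}

Since $S_V$ is itself local and stable, \eqref{eq:norm} and \eqref{eq:smallrho} answer the question posed in the introduction.

\begin{corollary}\label{cor:iff}
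Consider any family of positive definite matrices in dimension $d$, assembled with width $w$, each with a coarse space. The following are equivalent.
\begin{itemize}
\item[(i)] For some fixed $r$ and $\Gamma$, there are $\Gamma$-stable smoothers of range $r$ with $\sup\rho_S<1$ over the family.
\item[(ii)] For some fixed $k$, the additive Vanka smoothers satisfy $\sup\rho_V<1$ over the family.
\end{itemize}
Given (i), one may take $k=2r+w+1$. Given (ii), one may take $r=k$ and $\Gamma=1$.
\end{corollary}

\subsection{Convergence speed and multilevel cycles}

A polynomial in a local smoother is again local. Vanka relaxation therefore competes with polynomial accelerations of all degrees at once, and this yields a rate.

\begin{theorem}\label{thm:speed}
Let $A$ be positive definite and assembled with width $w$. Suppose there is a symmetric positive definite matrix $M$ of range $r$ such that
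\begin{equation}\label{eq:approx}
M\le A^{-1},\qquad u^TM^{-1}u\le\kappa\,\|u\|^2\quad\text{whenever }P_Hu=0 .
\end{equation}
Then
\[
\rho_V\le175\sqrt\kappa\,\eta=700\,d\sqrt\kappa\;\frac{r+w}{k+w}.
\]
\end{theorem}

\begin{proof}
The operator $T=MA$ is $A$-self-adjoint with spectrum in $(0,1]$. For $m\ge2$ define
\[
\psi_m(t)=1-\frac{\sin^2m\phi}{m^2\sin^2\phi},\qquad t=\sin^2\phi .
\]
This is a polynomial of degree $m-1$ with $\psi_m(0)=0$. On $(0,1]$ it satisfies $0\le\psi_m\le1$ and $\psi_m(t)\ge1-1/(m^2t)$. Hence $\psi_m(T)=N_mA$, where $N_m$ is $1$-stable and has range $m(r+w)-w$. Inequality \eqref{eq:twovectors} holds for $N_m$ with $m\eta$ in place of $\eta$.

Let $P_Hu=0$ and $\|u\|=1$. Write $u=\sum_{j\ge0}u_j$, where $u_j$ is the spectral component belonging to the eigenvalues of $T$ in $(4^{-j-1},4^{-j}]$. Then
\[
\sum_j\|u_j\|^2=1,\qquad\sum_j4^j\|u_j\|^2\le(T^{-1}u,u)_A=u^TM^{-1}u\le\kappa .
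\]
For $m=2^{j+2}$ we have $\psi_m\ge3/4$ on the $j$th interval. Thus $u_j=N_mAu_j'$ with $\|u_j'\|\le\frac43\|u_j\|$, and \eqref{eq:twovectors} gives
\[
(S_Vu_j,u_j)_A^{1/2}\le\tfrac{14}3\,\eta^{1/2}\,2^{j/2}\|u_j\| .
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\sum_j2^{j/2}\|u_j\|\Big)^2\le\sum_j\Big(1+\frac{4^j}\kappa\Big)\|u_j\|^2\;\sum_j\frac{2^j}{1+4^j/\kappa}
\le2\sum_j\min\{2^j,\kappa2^{-j}\}\le8\sqrt\kappa .
\]
Since $v\mapsto(S_Vv,v)_A^{1/2}$ is a seminorm, $(S_Vu,u)_A\le8\,(14/3)^2\sqrt\kappa\,\eta\le175\sqrt\kappa\,\eta$.
\end{proof}

Condition \eqref{eq:approx} is the classical approximation property. For the Poisson equation on a convex polytope, with linear elements on quasi-uniform meshes and standard coarsening, damped Jacobi satisfies it with $\kappa$ independent of the meshsize. One Vanka sweep then gives a two-grid factor $O(1/k)$ on unstructured meshes, with the boundary included.

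The two-grid bounds carry over to several levels by a standard recursion; compare \cite{Notay}.

\begin{corollary}\label{cor:multilevel}
Consider a Galerkin hierarchy of assembled matrices on levels $0,\dots,L$. Use an exact solve on level $0$, and one Vanka sweep before and after the coarse-grid correction on the other levels. Let $\rho_i$ be the value of $\rho_V$ on level $i$. If $\rho_i\le\bar\rho<1/2$ for all $i$, the W-cycle has contraction number at most $\bar\rho/(1-\bar\rho)$. The V-cycle always has contraction number at most $\sum_i\rho_i$.
\end{corollary}

\begin{proof}
With cycle index $\gamma$, the error operators satisfy $E_0=0$ and $E_i=S_V(I-P_H+E_{i-1}^\gamma P_H)S_V$. They are self-adjoint with spectrum in $[0,1]$. Put $a=\|E_{i-1}\|^\gamma$. For $\|u\|=1$, inequality \eqref{eq:norm} gives
\[
(E_iu,u)_A\le(1-a)\|(I-P_H)S_Vu\|^2+a\|S_Vu\|^2\le(1-a)\rho_i+a .
\]
Both bounds follow by induction.
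\end{proof}

Suppose that $r$, $w$ and $\Gamma$ are the same on all levels, each level having its own unit of length. If local smoothers achieve $\sup\rho_S^2<1/2$, then by Theorem \ref{thm:large} the Vanka W-cycle converges uniformly for a sufficiently large fixed $k$. If \eqref{eq:approx} holds uniformly and level $i$ uses patches of side $k(L-i+1)^2$, then the V-cycle has contraction number $O(1/k)$, independently of $L$.

\subsection{Extension to nonsymmetric and indefinite systems}

Now let the system matrix be an invertible matrix $K$, so that $S(u)=u-N(Ku)$. The patch problems may be solved in the usual way or in the least-squares sense. In both cases $S_V$ denotes the last expression in \eqref{eq:SV}, with $P_yu$ the correction computed on patch $y$.

\begin{theorem}\label{thm:general}
Let $N$ have range $r$.
\begin{itemize}
\item[(a)] Let $A=\sum_eG_e^TG_e$ be positive definite and assembled with width $w$, and let $K=\sum_eG_e^TH_eG_e$, where each $H_e$ has spectral norm at most one. Assume that $N$ is $\Gamma$-stable with respect to $A$, and that for some $\beta>0$
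\[
\max_{0\ne z\in\V_y}\frac{z^TKv}{\|z\|}\ge\beta\|v\|\qquad\text{for all }y\text{ and all }0\neq v\in\V_y .
\]
Then, with $P_y=V_y^T(V_yKV_y^T)^{-1}V_yK$, every $u$ satisfies
\[
\|S_Vu\|^2\le(1+\beta^{-1})^2\big(\|S(u)\|^2+(1+\Gamma)^2\eta\,\|u\|^2\big).
\]
\item[(b)] Let $K_{jl}=0$ whenever $\dist(x_j,x_l)>w/2$, and assume that $|KN(f)|\le\Gamma|f|$ for all $f$. Let $P_yu$ minimize $|Ku-Kv|$ over $v\in\V_y$. Then every $u$ satisfies
\[
|KS_Vu|^2\le|KS(u)|^2+(1+\Gamma)^2\eta\,|Ku|^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $H$ be the block diagonal matrix of the $H_e$. As in the proof of Theorem \ref{thm:large}, Lemma \ref{lem:cut} applies to $\Phi(\tau)=N(G^TH\tau)$. Take $\tau=Gu$, so that $u-\Phi(\tau)=S(u)$, and let $v_y$ be the resulting vectors.

For $z\in\V_y$ and any $v$ we have $z^TKP_yv=z^TKv\le\|z\|\,|Gv|_{Q_y^+}$. Hence $\|P_yv\|\le\beta^{-1}|Gv|_{Q_y^+}$. Since $u-P_yu=(I-P_y)(u-v_y)$, it follows that
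\[
|G(u-P_yu)|_{Q_y^+}\le(1+\beta^{-1})\,|G(u-v_y)|_{Q_y^+}.
\]
Moreover, $G_eS_Vu$ is the mean of $G_e(u-P_yu)$ over the $(k+w)^d$ indices $y$ with $x_e\in Q_y^+$. By convexity,
\[
\|S_Vu\|^2\le(k+w)^{-d}\sum_y|G(u-P_yu)|^2_{Q_y^+},
\]
and Lemma \ref{lem:cut} gives the claim.

(b) Take $G=K$, and regard row $j$ as an element with center $x_j$. Then $A=K^TK$ is assembled with width $w$, and $P_y$ is the $A$-orthogonal projection onto $\V_y$. Apply Lemma \ref{lem:cut} with $\Phi=N$ and $\tau=Ku$, and use \eqref{eq:variational}.
\end{proof}

The inf-sup assumption in (a) holds for every $k$ if $v^TKv\ge\beta\|v\|^2$ for all $v$. For saddle-point systems, $\beta$ may depend on $k$. Part (b) has no such assumption and allows any row scaling. It therefore applies to nonsingular discretizations of the Stokes, Oseen and Helmholtz equations.

\section{Examples and sharpness}\label{sec:examples}

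In this section we apply Theorem \ref{thm:small} to obtain lower bounds, and then test the assumptions and estimates of Section \ref{sec:analysis}. All examples are treated analytically. Several of them use the following penalty limit.

\begin{lemma}\label{lem:penalty}
Let $A=A^0+tA^1$, where $A^0$ is positive definite and $A^1$ is positive semidefinite with kernel $Z$. Fix $u\in Z$ and a subspace $W$. Let $v_t$ be the $A$-orthogonal projection of $u$ onto $W$, and let $v$ be its $A^0$-orthogonal projection onto $Z\cap W$. Then $\|v_t\|\to\|v\|_{A^0}$ as $t\to\infty$.
\end{lemma}

\begin{proof}
We have $\|v_t\|\le\|u\|=\|u\|_{A^0}$. Hence $v_t$ is bounded, and its limit points lie in $Z\cap W$. Also $(u-v_t,z)_{A^0}=0$ for all $z\in Z\cap W$. Therefore $v_t\to v$, and $\|v_t\|^2=(u,v_t)_{A^0}\to\|v\|_{A^0}^2$.
\end{proof}

\subsection{Lower bounds for all stable local smoothers}

Robust subspace correction methods for penalized problems are constructed by splitting the kernel of the penalty into local pieces \cite{LWXZ,Sch}. No other stable local smoother can avoid this requirement.

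\begin{theorem}\label{thm:kernel}
In the setting of Lemma \ref{lem:penalty}, let $A^0$ and $A^1$ be assembled with width $w$, and fix $\V_H$. Suppose that for every $t\ge0$ there is a $\Gamma$-stable smoother of range $r$ with $\rho_S\le\rho_0$, where $r$, $\Gamma$ and $\rho_0<1$ do not depend on $t$. Then, for $k=2r+w+1$,
\[
Z=(Z\cap\V_H)+\sum_y(Z\cap\V_y).
\]
\end{theorem}

\begin{proof}
Otherwise there is a $u\in Z$ with $\|u\|=1$ that is $A^0$-orthogonal to the right-hand side. By Lemma \ref{lem:penalty}, $\|P_Hu\|\to0$ and $\|P_yu\|\to0$ for each $y$ as $t\to\infty$. Testing with $u-P_Hu$ shows that $\rho_V\to1$. This contradicts \eqref{eq:smallrho}.
\end{proof}

Krzysik, Southworth and Philip \cite{KSP} ask whether anisotropic diffusion requires global smoothers, and show that overlapping multiplicative Schwarz methods with fixed blocks are not robust. Theorem \ref{thm:small} extends this conclusion to all stable local smoothers.

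To see this, take the five-point discretization of $-\epsilon\,\partial_1^2-\partial_2^2+\epsilon$ on the unit grid of even period $p\ge4r+4$, with the bilinear coarse space. Here $w=1$, and we set $k=4r+3$. Let $u$ be equal to $\pm1$, alternating in the first direction and constant in the second. Then $Au=5\epsilon u$, $P_Hu=0$ and $\|u\|^2=5\epsilon p^2$. Since $A_y\ge4(k+1)^{-2}I$, we have $\|P_yu\|^2\le\frac{25}4\epsilon^2k^2(k+1)^2$, and so $1-\rho_V\le\frac54\epsilon k^2$. By \eqref{eq:smallrho}, every $\Gamma$-stable smoother of range $r$ satisfies
\[
\rho_S\ge1-\Gamma\,(4r+3)\sqrt{5\epsilon}.
\]
Robustness therefore requires a range of order at least $\epsilon^{-1/2}$.

\subsection{Dependence on the patch size}

\begin{theorem}\label{thm:eta}
For all $d$, $r$ and $k$ there is a positive definite matrix, assembled with width $w=1$, and a $1$-stable smoother of range $r$ such that, for $\V_H=\{0\}$, we have $\rho_S=0$ and $\rho_V\ge\min\{1/2,\eta/8\}$.
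\end{theorem}

\begin{proof}
Place one unknown at each point of $\{0,\dots,r\}^d$. Let $A=I+tA^1$, where $A^1$ is the graph Laplacian of this grid. The matrix $N=A^{-1}$ has range $r$ and gives $S=0$.

Let $u$ be a nonzero constant vector. By Lemma \ref{lem:penalty}, $\|P_yu\|\to0$ as $t\to\infty$, unless $Q_y$ contains the whole grid. The latter happens for $(k-r)_+^d$ values of $y$. Hence
\[
\liminf_{t\to\infty}\rho_V\ge1-\Big(1-\frac{r+1}{k+1}\Big)_+^d\ge1-e^{-\eta/4}>\min\{1/2,\eta/8\}.\qedhere
\]
\end{proof}

For this example Theorem \ref{thm:large} gives $\rho_V\le4\eta$. Its two-grid bound thus has the correct dependence on $d$, $r$ and $k$, up to an absolute factor.

\subsection{Banded matrices in 1D}

On the line, the element structure is automatic. For linear smoothers that do not increase the energy, the square in \eqref{eq:smallrho} can also be removed. The reason is the classical decomposition of a banded semidefinite matrix into local semidefinite terms; see \cite{AHMR}.

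\begin{theorem}\label{thm:1d}
Let $d=1$, without periodicity, and let $A$ be any symmetric positive definite matrix of range $w$. Then $A$ is assembled with width $w$. If $S=I-MA$, where $M$ has range $r$ and $\|S\|\le1$, and if $k>2r+w$, then
\[
\|u\|^2-(S_Vu,u)_A\ge\frac{k-2r-w}{k+w}\,\big(\|u\|^2-\|Su\|^2\big)\qquad\text{for all }u .
\]
\end{theorem}

\begin{proof}
Order the unknowns by position. Cholesky elimination, skipping zero rows, preserves the range $R$ of a positive semidefinite matrix. It writes the matrix as $\sum_jl_jl_j^T$, with $l_j$ supported in $[x_j,x_j+R]$. Applied to $A$, this proves the first claim.

Next let $\bar M=M+M^T-M^TAM$, which has range $R=2r+w$. We have $\|u\|^2-\|Su\|^2=(Au)^T\bar M(Au)$, so $0\le\bar M\le A^{-1}$. Decompose $\bar M$ as above, and let $M_y$ be the sum of the terms with $x_j\in[y,y+k-R)$. Then $M_y$ is supported in $Q_y$ and $M_y\le A^{-1}$. It follows that
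\[
(Au)^TM_y(Au)=(AP_yu)^TM_y(AP_yu)\le\|P_yu\|^2 .
\]
Summing over $y$ and using $\sum_yM_y=(k-R)\bar M$ completes the proof.
\end{proof}

\subsection{Symbols of two counterexamples in 2D}

Both conclusions of Theorem \ref{thm:1d} fail in 2D. Consider the unit grid with period $p\ge k+2$, where $p$ is a multiple of $4$, and place eight unknowns at each grid point. We take $w=2$ and $\V_H=\{0\}$, identify each stencil with its symbol, and write $\iota^2=-1$. The letter $c_k$ denotes constants that depend only on $k$.

Let $J_1,J_2$ be the real $4\times4$ matrices of left multiplication by the quaternions $\mathbf i$ and $\mathbf j$. They satisfy
\[
J_m^T=-J_m,\qquad J_m^2=-I,\qquad J_1J_2=-J_2J_1 .
\]
For $0<\delta\le1$ and $m=1,2$, put $\xi_m=\cos\theta_m$ and
\[
B_m=\xi_mI+\delta J_m,\qquad B=\begin{pmatrix}B_1&B_2\end{pmatrix},\qquad s_m=\xi_m^2+\delta^2,\qquad s=s_1+s_2\le4 .
\]
Then $B_mB_m^T=B_m^TB_m=s_mI$ and $BB^T=sI$. Hence $\Pi=I-s^{-1}B^TB$ is the orthogonal projection onto $\ker B$, and $s\Pi$ is a stencil of range $2$. At the frequency $\boldsymbol\theta^*=(\pi/2,\pi/2)$ we have $s=2\delta^2$.

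Up to scaling, $B$ is the row $(x+\mathbf i,\ y+\mathbf j)$ of \cite{OS}, whose kernel over the quaternionic polynomials is projective but not free. We need the following quantitative property of that kernel.

\begin{lemma}\label{lem:syzygy}
Let $q$ be a $\mathbb C^8$-valued trigonometric polynomial whose coefficients are supported in a $k\times k$ square. If $Bq=0$ for all $\boldsymbol\theta$, then $|q(\boldsymbol\theta^*)|\le c_k\delta^2\|q\|_{L^2}$.
\end{lemma}

\begin{proof}
After multiplying by an exponential and scaling, we may assume that the square is $[0,k)^2$ and that $\|q\|_{L^2}=1$. Use $(\xi_1,\xi_2)$ as coordinates near $\boldsymbol\theta^*$. The derivatives of $q$ of order at most two at $\xi=0$ are then bounded by $c_k$. Split $q=(q_1,q_2)$ and put $g=J_1q_1+J_2q_2$. The assumption reads
\[
\xi_1q_1+\xi_2q_2=-\delta g .
\]
We evaluate this identity and its derivatives at $\xi=0$. Orders zero and one give
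\[
g=0,\qquad q_1=-\delta\,\partial_1g,\qquad q_2=-\delta\,\partial_2g .
\]
Order two shows that $\partial_1q_1$, $\partial_2q_2$ and $\partial_2q_1+\partial_1q_2$ are $O(\delta)$. With $z=\partial_1q_2$, we conclude that
\[
q_1=-\delta J_2z+O(\delta^2),\qquad q_2=\delta J_1z+O(\delta^2).
\]
Substituting into $g=0$ gives $2\delta J_1J_2z=O(\delta^2)$. Since $J_1J_2$ is orthogonal, $z=O(\delta)$. Therefore $q_1$ and $q_2$ are $O(\delta^2)$.
\end{proof}

For $v\in\V_y$, let $\widehat v(\boldsymbol\theta)=\sum_{x\in Q_y}v(x)e^{-\iota\boldsymbol\theta\cdot x}$, where $Q_y$ is regarded as a subset of the plane. Because $p\ge k+2$, stencils of range $2$ do not couple a patch with its periodic copies. Hence $\|v\|^2$ and $|Bv|^2$ are the means of $\widehat v^*A\widehat v$ and $|B\widehat v|^2$ over all $\boldsymbol\theta$. Since $S_V$ is real and $A$-self-adjoint, we may test it with complex vectors.

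\begin{theorem}\label{thm:square}
The matrix $A=I+tB^TB$ is assembled with width $2$. For every $k$ and $\delta$, and all sufficiently large $t$, it has a linear $1$-stable smoother of range $2$ with
\[
1-\rho_S\ge\tfrac25\delta^2,\qquad\text{whereas}\qquad1-\rho_V\le c_k\delta^4 .
\]
Hence, for $d=2$, the exponent $2$ in \eqref{eq:smallrho} cannot be lowered for any fixed patch size.
\end{theorem}

\begin{proof}
The rows of $I$ and $\sqrt t\,B$ serve as elements. For $t\ge1$ let $M=\frac15(s\Pi+t^{-1}I)$. Since $\Pi B^T=0$,
\[
MA=\tfrac15\big(s\Pi+B^TB+t^{-1}I\big)=\tfrac15(s+t^{-1})I .
\]
This scalar symbol lies in $[\frac25\delta^2,1]$, which proves the claims about the smoother.

Let $u(x)=e^{\iota\boldsymbol\theta^*\cdot x}u_0$, where $u_0$ is a real unit vector in $\ker B(\boldsymbol\theta^*)$. Then $Bu=0$ and $\|u\|^2=p^2$. For $v\in\V_y\cap\ker B$, Lemma \ref{lem:syzygy} gives $|u^*v|=|u_0^T\widehat v(\boldsymbol\theta^*)|\le c_k\delta^2|v|$. By Lemma \ref{lem:penalty}, $\|P_yu\|^2\le c_k\delta^4$ for large $t$. Summing over the $p^2$ patches gives the bound on $1-\rho_V$.
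\end{proof}

The last example is a positive definite polynomial matrix with a polynomial inverse, of the kind discovered in \cite{Par}.

\begin{theorem}\label{thm:noelements}
Let $F=\xi_1\xi_2I+\delta\xi_1J_2-\delta\xi_2J_1$ and
\[
A=\frac1{2\delta^4}\begin{pmatrix}s_1I&F\\F^T&s_2I\end{pmatrix}.
\]
Then $A$ is symmetric positive definite, and both $A$ and $A^{-1}$ are stencils of range $2$. In particular, there is a $1$-stable smoother of range $2$ with $\rho_S=0$. Nevertheless, for every $k$, the operator $S_V$ in \eqref{eq:SV} has an eigenvalue of at least $1-c_k\delta^2$.
\end{theorem}

\begin{proof}
Let $D=\begin{pmatrix}B_2\\-B_1\end{pmatrix}$. Then $BD=B_1B_2-B_2B_1=2\delta^2J_1J_2$ is constant and invertible. Since $B_1^TB_2+B_2B_1^T=2F$, we have
\[
M:=s\Pi+DD^T=2\begin{pmatrix}s_2I&-F\\-F^T&s_1I\end{pmatrix}.
\]
From $FF^T=F^TF=(s_1s_2-\delta^4)I$ we obtain $AM=I$. The matrix $M$ is positive semidefinite by definition, so $M$ and $A$ are positive definite.

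Let $v\in\V_y$ and $f=A\widehat v$. Then $\widehat v=Mf=s\Pi f+DD^Tf$, and multiplication by $B$ gives $D^Tf=(BD)^{-1}B\widehat v$. Thus
\[
q:=s\Pi f=\widehat v-D(BD)^{-1}B\widehat v
\]
satisfies $Bq=0$ and has its coefficients in a square of side $k+4$. Moreover,
\[
|q|^2=s^2|\Pi f|^2\le s\,f^*Mf\le4\,\widehat v^*A\widehat v .
\]
Lemma \ref{lem:syzygy} now gives $|q(\boldsymbol\theta^*)|\le c_k\delta^2\|v\|$.

In the rest of the proof, symbols are evaluated at $\boldsymbol\theta^*$. Choose $0\ne f_0\in\R^8$ with $D^Tf_0=0$, and let $u(x)=e^{\iota\boldsymbol\theta^*\cdot x}Mf_0$. Then
\[
\|u\|^2=p^2f_0^TMf_0=2\delta^2p^2|\Pi f_0|^2 .
\]
For $v\in\V_y$ we have
\[
|u^*Av|=|f_0^T\widehat v|=|f_0^Tq|=|(\Pi f_0)^Tq|\le c_k\delta^2\,|\Pi f_0|\,\|v\| .
\]
Hence $\|P_yu\|^2\le c_k\delta^4|\Pi f_0|^2$. Summing over the $p^2$ patches gives $\sum_y\|P_yu\|^2\le c_k\delta^2\|u\|^2$, and the claim follows from \eqref{eq:SV}.
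\end{proof}

\begin{remark}
Letting $\delta\to0$ shows that Theorems \ref{thm:large} and \ref{thm:small} are false for general sparse positive definite matrices. A different damping does not help. The sum $\sum_yP_y$ has norm at least one, so $\|I-\omega M_VA\|\le1$ forces $\omega\le2k^d$, and for these $\omega$ the same lower bound holds with another $c_k$. Theorem \ref{thm:general}(b) does apply to this matrix. Thus least-squares patch solves on large enough patches reduce the residual uniformly in $\delta$, while the usual patch solves stall.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For positive definite matrices assembled from semidefinite elements, additive Vanka relaxation is robust whenever any stable local smoother is robust, and its patches need only be about twice as wide as the range of that smoother, plus one element. With larger patches it matches the smoother on every error, up to a relative term of order $d(r+w)/k$. This gives an explanation of the efficiency of Vanka-type smoothers that does not refer to a particular equation. It also gives a test that can precede any attempt to design or train a local smoother: one Vanka two-grid factor bounds what every stable smoother of a given range can achieve with the same coarse space. The examples show that this property depends on the element structure and not on sparsity alone.

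We have not compared arithmetic costs, and an optimized stencil may be much cheaper than the patch solves that match it. Two questions remain open here. One is whether uniform convergence of a V-cycle with local smoothers implies that of a Vanka V-cycle with the same patch size on all levels. The other is whether Theorem \ref{thm:general}(a) has a counterpart for the usual Stokes patches with a leading constant independent of $k$.

\begin{thebibliography}{99}
\small

\bibitem{AHMR} J.~Agler, J.~W. Helton, S.~McCullough, and L.~Rodman. Positive semidefinite matrices with a given sparsity pattern. \emph{Linear Algebra Appl.}, 107, 1988.

\bibitem{AFW} D.~N. Arnold, R.~S. Falk, and R.~Winther. Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$. \emph{Numer. Math.}, 85, 2000.

\bibitem{AMGe} M.~Brezina, A.~J. Cleary, R.~D. Falgout, V.~E. Henson, J.~E. Jones, T.~A. Manteuffel, S.~F. McCormick, and J.~W. Ruge. Algebraic multigrid based on element interpolation (AMGe). \emph{SIAM J. Sci. Comput.}, 22, 2001.

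\bibitem{BGM} D.~C. Brydges, G.~Guadagni, and P.~K. Mitter. Finite range decomposition of Gaussian processes. \emph{J. Stat. Phys.}, 115, 2004.

\bibitem{FVZ} R.~D. Falgout, P.~S. Vassilevski, and L.~T. Zikatanov. On two-grid convergence estimates. \emph{Numer. Linear Algebra Appl.}, 12, 2005.

\bibitem{FHM} P.~E. Farrell, Y.~He, and S.~P. MacLachlan. A local Fourier analysis of additive Vanka relaxation for the Stokes equations. \emph{Numer. Linear Algebra Appl.}, 28:e2306, 2021.

\bibitem{GH} C.~Greif and Y.~He. A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation. arXiv:2111.03190, 2021.

\bibitem{HLW} Y.~He, J.~Liu, and X.-S. Wang. Optimized sparse approximate inverse smoothers for solving Laplacian linear systems. arXiv:2206.05543, 2022.

\bibitem{Hip} R.~Hiptmair. Multigrid method for Maxwell's equations. \emph{SIAM J. Numer. Anal.}, 36, 1998.

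\bibitem{HLX} R.~Huang, R.~Li, and Y.~Xi. Learning optimal multigrid smoothers via neural networks. \emph{SIAM J. Sci. Comput.}, 45, 2023.

\bibitem{KSA} O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas. Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids. arXiv:2606.18404, 2026.

\bibitem{KSP} O.~A. Krzysik, B.~S. Southworth, and B.~Philip. Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers. arXiv:2501.00938, 2025.

\bibitem{LWXZ} Y.-J. Lee, J.~Wu, J.~Xu, and L.~Zikatanov. Robust subspace correction methods for nearly singular systems. \emph{Math. Models Methods Appl. Sci.}, 17, 2007.

\bibitem{Notay} Y.~Notay. Convergence analysis of perturbed two-grid and multigrid methods. \emph{SIAM J. Numer. Anal.}, 45, 2007.

\bibitem{OS} M.~Ojanguren and R.~Sridharan. Cancellation of Azumaya algebras. \emph{J. Algebra}, 18, 1971.

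\bibitem{Par} R.~Parimala. Failure of a quadratic analogue of Serre's conjecture. \emph{Amer. J. Math.}, 100, 1978.

\bibitem{Pav} L.~F. Pavarino. Additive Schwarz methods for the $p$-version finite element method. \emph{Numer. Math.}, 66, 1994.

\bibitem{PRG} \'A.~P\'e de la Riva, C.~Rodrigo, F.~J. Gaspar, J.~H. Adler, X.~Hu, and L.~Zikatanov. A local Fourier analysis for additive Schwarz smoothers. arXiv:2310.09381, 2023.

\bibitem{Saye} R.~I. Saye. Cascading smoothers for multigrid. arXiv:2606.12577, 2026.

\bibitem{Sch} J.~Sch\"oberl. Multigrid methods for a parameter dependent problem in primal variables. \emph{Numer. Math.}, 84, 1999.

\bibitem{SZ} J.~Sch\"oberl and W.~Zulehner. On Schwarz-type smoothers for saddle point problems. \emph{Numer. Math.}, 95, 2003.

\bibitem{TW} W.-P. Tang and W.~L. Wan. Sparse approximate inverse smoother for multigrid. \emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.

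\bibitem{Vanka} S.~P. Vanka. Block-implicit multigrid solution of Navier--Stokes equations in primitive variables. \emph{J. Comput. Phys.}, 65, 1986.

\bibitem{Xu} J.~Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Rev.}, 34, 1992.

\end{thebibliography}

\end{document}
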